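# The Size of Approximate Model Features in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Features relax a Model-Reduction to real-valued feature vectors that predict rewards and their own next values. This paper asks how accurate $n$ such features can be when an MDP has no behaviourally equivalent states to merge. For $k\ge2$ actions, the optimal worst-case one-step error is $1/(\log_k\log_2 n+O(1))$. Hence error $\varepsilon$ takes $\exp(\Theta(k^{1/\varepsilon}))$ features, however many states there are. One latent model, the same for every MDP, attains this rate. For almost every $N$-state MDP with permutation dynamics and balanced $\pm1$ rewards, $0.99N$ features are asymptotically no more accurate than $N^{0.01}$. With a single action the rate is $\Theta(n^{-1/2})$. We also construct four tasks that each reduce exactly to four states, but whose shared features are subject to a doubly logarithmic lower bound.

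---

An agent in Reinforcement Learning can simplify a task by compressing its state space. A Model-Reduction (Givan et al., 2003) does so by merging behaviourally equivalent states. Lehnert & Littman (2018) wrote this condition as a pair of matrix identities and tied it to Successor Features (SFs; Barreto et al., 2017). They then replaced the partition by an arbitrary real matrix. The resulting *Model Features* are scored by a reward error and an SF error, under the constraint that the feature transition matrices have $\ell_\infty$ norm at most one.

In their experiments, a small partition is built into every MDP. The score, however, is defined whether or not such a partition exists. Does a good score show that the MDP has special structure, or can every MDP achieve one with enough features? If it can, how many are enough?

This paper shows that every MDP has accurate Model Features whose dimension does not depend on the number of states (Section 2). The dimension is doubly exponential in the inverse error, and we prove a matching lower bound (Section 3). The lower bound allows features of any sign and magnitude, and it persists up to any fixed fraction of the number of states. It also limits how well features can be shared between tasks (Section 4).

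| Setting | Optimal worst-case error with $n$ features |
|---|---|
| $k\ge2$ actions | $1/(\log_k\log_2 n+O(1))$ |
| $k\ge2$ actions, Euclidean norms | $\Theta(1)$ |
| One action | $\Theta(n^{-1/2})$ |
| One action, polynomially bounded features | $\Theta(1/\log n)$ |

## 1 Feature Models

Consider a finite MDP $M$ with $N$ states, $k$ actions and discount factor $\gamma\in(0,1)$. Action $a$ has a transition matrix $P^a$ and a reward vector $r^a\in[-1,1]^N$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For an action sequence $w=a_1\cdots a_j$, write $P^w=P^{a_1}\cdots P^{a_j}$.

**Definition 1 (Feature Model).** A feature model of dimension $n$ consists of a matrix $\Phi\in\mathbb R^{N\times n}$, matrices $P_\phi^a\in\mathbb R^{n\times n}$ with $\|P^a_\phi\|_\infty\le1$, and vectors $r^a_\phi\in[-1,1]^n$. Its errors are
$$\varepsilon_r=\max_a\|\Phi r^a_\phi-r^a\|_\infty,\qquad \varepsilon_p=\max_a\|P^a\Phi-\Phi P^a_\phi\|_\infty .$$
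Let $\mathcal E(M,n)$ be the infimum of $\max(\varepsilon_r,\varepsilon_p)$ over these models. Let $\mathcal E_k(n)$ be its supremum over all finite MDPs with $k$ actions.

The error $\mathcal E(M,n)$ is at most one, is nonincreasing in $n$, and vanishes at $n=N$. By telescoping, a feature model predicts the expected reward after $j$ actions to within $\varepsilon_r+j\varepsilon_p$.

### 1.1 Relation to the Successor Feature Error

Let $F=(I-\frac\gamma k\sum_aP_\phi^a)^{-1}$ and $F^a=I+\gamma P^a_\phi F$. The SF error $\varepsilon_\psi$ is the largest $\ell_\infty$ norm of the matrices
$$\Phi+\gamma P^a\Phi F-\Phi F^a=\gamma(P^a\Phi-\Phi P^a_\phi)F .$$
This identity is due to Lehnert & Littman (2018). Since $\|F\|_\infty\le(1-\gamma)^{-1}$ and $\|F^{-1}\|_\infty\le1+\gamma$,
$$\frac{\gamma}{1+\gamma}\,\varepsilon_p\le\varepsilon_\psi\le\frac{\gamma}{1-\gamma}\,\varepsilon_p .$$
Their Theorem 2 scores a representation by
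$$\frac{\varepsilon_r}{1-\gamma}+\frac{(1+\gamma)\,\varepsilon_\psi\max_a\|r^a_\phi\|_\infty}{(1-\gamma)^2}.\tag{1}$$
This score is unchanged by $(\Phi,r_\phi)\mapsto(c\Phi,r_\phi/c)$, so the normalization of $r_\phi$ in Definition 1 loses nothing. The infimum of (1) therefore equals $\mathcal E(M,n)$ up to factors that depend only on $\gamma$.

## 2 Model Features for Every MDP

Partitions need not trade accuracy for size. In a deterministic MDP with rewards $\pm1$, a partition matrix with error below one is already an exact Model-Reduction. Real-valued features always permit such a trade.

**Theorem 1 (Universal Model Features).** *Let $k,H\ge1$ and $n_H=\sum_{h=1}^H2^{k+\dots+k^h}$. There are fixed $P_\phi^a$ and $r_\phi^a$ of dimension $n_H$ such that every MDP with $k$ actions has a matrix $\Phi$ with*
$$\varepsilon_r=0\quad\text{and}\quad\varepsilon_p=1/H .$$
*The rows of $\Phi$ are probability vectors. In particular, $1/\mathcal E_k(n)\ge\log_k\log_2n-2$ for $k,n\ge2$.*

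A latent state is a tree that lists one reward for each short action sequence. An action moves to the corresponding subtree, so the tree becomes shorter at every step. We encode a state by a sampled tree whose height is uniform on $\{1,\dots,H\}$. One step then disturbs only a fraction $1/H$ of this distribution. Appendix A contains all proofs.

### 2.1 Preserving Optimal Values

A sampled tree reveals future random outcomes, so planning inside it can be too optimistic. Relabelling the trees removes this bias at nearly the same size.

**Proposition 1.** *Let $k,H\ge2$ and $V=1/(1-\gamma)$. There is a deterministic, terminating latent MDP with at most $H^{2k^H}$ states and rewards in $[-2V,2V]$ that has the following property. Every MDP with $k$ actions has a row-stochastic $\Phi$ with*
$$\varepsilon_r\le 3V/H,\qquad\varepsilon_p=1/H,\qquad\max_a\|\Phi q_\phi^{a}-q^{a}\|_\infty\le V/H,$$
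*where $q^a_\phi$ and $q^a$ are the optimal action values of the two MDPs.*

## 3 Limits of Compression

The trees of Theorem 1 use neither negative features nor a latent model adapted to the task. The main result shows that these freedoms typically gain almost nothing.

**Definition 2 (Random Permutation MDP).** Let $N$ be even. Each action is an independent uniform permutation of the $N$ states. All actions have the same reward vector $x$, drawn independently and uniformly from the vectors in $\{\pm1\}^N$ with sum zero.

**Theorem 2 (Lower Bound).** *There is an absolute constant $C$ such that the following holds for fixed $k\ge2$ and $\delta\in(0,1)$. With probability tending to one as $N\to\infty$, every feature model of the random permutation MDP with $n\le(1-\delta)N$ satisfies*
$$\varepsilon_r+\big(\log_k\log_2N+C\delta^{-3}\big)\,\varepsilon_p\ \ge\ 1-1/N .$$
*This remains true if the maxima over states and actions in $\varepsilon_r$ and $\varepsilon_p$ are replaced by root mean squares.*

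**Corollary 1.** *For fixed $k\ge2$,*
$$1/\mathcal E_k(n)=\log_k\log_2n+O(1).$$
*Moreover, with probability tending to one, the random permutation MDP satisfies*
$$1/\mathcal E(M,n)=\log_k\log_2N+O(\delta^{-3})\quad\text{for all }N^\delta\le n\le(1-\delta)N .$$

The proof treats the transition error as the channel through which new information about future rewards enters the features. There are $k^j$ rewards at distance $j$, and the index of a feature holds $\log_2n$ bits. Up to distance $\log_k\log_2n$, each step can therefore contribute $\varepsilon_p$ towards a correct prediction. At larger distances a feature must track individual states. Many pairs of states then have to share a feature, and the dynamics soon separate them. We show that all these larger distances together contribute only $O(\varepsilon_p)$.

The same argument shows that Theorem 1 depends on the choice of norm.

**Proposition 2.** *Change Definition 1 by requiring $\|P_\phi^a\|_{\mathrm{op}}\le1$ and $\|r^a_\phi\|_2\le1$, and by measuring the rows of $P^a\Phi-\Phi P_\phi^a$ in Euclidean norm. In the setting of Theorem 2, every such model satisfies $\varepsilon_r+C\delta^{-1/2}\varepsilon_p\ge1-1/N$.*

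### 3.1 MDPs with a Single Action

With one action, a tree is a sequence and Theorem 1 gives error $O(1/\log n)$. Here signed features can do exponentially better, but only by having very large entries.

**Theorem 3.** *(i) $\mathcal E_1(n)=\Theta(n^{-1/2})$.*

*(ii) If one also requires $\|\Phi\|_\infty\le n^b$ for a fixed integer $b\ge0$, then the optimal worst-case error is $\Theta(1/\log n)$.*

Unbounded features can thus change the rate. Theorem 2 shows that they no longer do so once there is a second action.

## 4 Transfer with Shared Features

Transfer with Model Features keeps $\Phi$ and fits a new latent model to each task. Say that tasks on a common state space *share* $\Phi$ with error $\varepsilon$ if each has a feature model that uses this $\Phi$ and has $\varepsilon_r,\varepsilon_p\le\varepsilon$.

Any $m$ tasks with $k$ actions can be viewed as one MDP with $mk$ actions. For $mk\ge2$, Theorem 1 lets them share $2^{2(mk)^H}$ features with error $1/H$. Doubly exponential growth is unavoidable even when every task is very simple by itself.

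**Corollary 2.** *Fix $\delta\in(0,1)$. For all large even $N$, there are four single-action tasks on $N$ states with a common reward vector such that:*

1. *each task has an exact Model-Reduction with at most four clusters;*
2. *if they share at most $(1-\delta)N$ features with error $\varepsilon$, then $1/\varepsilon\le2\log_2\log_2N+O(\delta^{-3})$.*

## 5 Discussion

Existing analyses of linear feature models bound prediction errors in terms of reward and transition errors (Parr et al., 2008; Lehnert & Littman, 2018; 2020). Michel & Siegle (2024) give analogous bounds for Markov chains. Lehnert & Littman (2020) also observe that real-valued reward-predictive features need not encode a bisimulation. To our knowledge, the smallest errors achievable at a given dimension had not been determined.

The closest size bound that is independent of the state space is extreme state aggregation (Hutter, 2014). It preserves optimal values, but the abstract state need not predict its successor. Amortila et al. (2024) obtain low-dimensional features for a given function class under a coverability assumption. Mustakim & Lehnert (2026) obtain smaller partitions by weighting errors by visitation frequencies. Theorem 1 needs no structural assumption and controls the error at every state.

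Several ingredients of the proofs are borrowed. Our features are a soft aggregation (Singh et al., 1994) onto trajectory trees (Kearns et al., 1999), and the random height is a Følner averaging argument. The rewards in Proposition 1 follow the ideal penalty of information relaxation (Brown et al., 2010). The lower bound uses a Johnson-type list bound and the expansion theorem of Bordenave & Collins (2019). Its bit-counting intuition comes from random access codes (Ambainis et al., 2002).

Our lower bounds concern the score (1), which can be much harder to reduce than the prediction error. For $k\ge2$, take the vectors $P^wr^a$ with $|w|<h$ as features and use shift matrices as transitions. These fewer than $2k^h$ features predict the return of every action sequence to within $\gamma^h/(1-\gamma)$. For fixed $k$ and $\gamma$, polynomially many features in $1/\varepsilon$ thus make these predictions $\varepsilon$-accurate. Certifying that accuracy through (1) can take doubly exponentially many.

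## 6 Conclusion

Approximate Model Features exist for every MDP, and for fixed $k\ge2$ their worst-case dimension is $\exp(\Theta(k^{1/\varepsilon}))$. A one-step error of about $1/\log_k\log_2n$ is therefore no evidence of structure in a task. Almost no large permutation MDP improves on it by a constant factor when $N^\delta\le n\le(1-\delta)N$.

We have determined the leading constant for the one-step error. For the SF error, the rate is determined only up to factors depending on $\gamma$. The range $n=N-o(N)$ also remains open.

## A Proofs of Theoretical Results

### A.1 Upper Bounds

**Proof of Theorem 1.** A tree of height $h$ is a map $\tau$ from the nonempty action sequences of length at most $h$ to $\{\pm1\}$. For $h\ge2$, its subtree $\tau^a(w)=\tau(aw)$ has height $h-1$.

Index the features by the trees of heights $1,\dots,H$. Set $r^a_\phi(\tau)=\tau(a)$ and $P^a_\phi(\tau,\tau^a)=1$. All other entries of $P_\phi^a$ are zero, including the rows of height one.

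Define $N\times n_H$ matrices $\mu_h$ recursively, with $\mu_0=0$. Row $s$ of $\mu_h$ is the law of a tree of height $h$, generated independently for each action $a$ as follows. Draw $\tau(a)$ with mean $r^a(s)$. If $h\ge2$, also draw $s'\sim P^a(s,\cdot)$ and then draw $\tau^a$ from row $s'$ of $\mu_{h-1}$. For $h\ge1$ this gives
$$\mu_hr^a_\phi=r^a,\qquad\mu_hP^a_\phi=P^a\mu_{h-1}.$$
For $\Phi=\frac1H\sum_{h=1}^H\mu_h$, we obtain $\Phi r_\phi^a=r^a$ and $P^a\Phi-\Phi P^a_\phi=\frac1HP^a\mu_H$. The last matrix has norm $1/H$.

For $k\ge2$ we have $k+\dots+k^H\le2k^H-2$, so $n_H\le2^{2k^H}$. Taking $H=\lfloor\log_k\log_2n\rfloor-1$ proves the final claim, which is trivial if this number is below one. ∎

**Proof of Proposition 1.** Divide $[-V,V]$ into $H$ equal intervals. Round $q^a(s)$ to the nearest midpoint $\tilde q^a(s)$, with error at most $V/H$.

Repeat the previous construction with midpoints as labels, setting $\tau(a)=\tilde q^a(s)$. There are at most $H^{2k^H}$ trees, and again $\varepsilon_p=1/H$. Define
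$$r^a_\phi(\tau)=\tau(a)-\gamma\max_{a'}\tau(aa'),$$
omitting the second term at height one. By induction on the height, $q^a_\phi(\tau)=\tau(a)$. Hence $\Phi q^a_\phi=\tilde q^a$. Finally,
$$\Phi r_\phi^a=\tilde q^a-\gamma(1-1/H)P^a\max_{a'}\tilde q^{a'},$$
which is within $3V/H$ of $r^a=q^a-\gamma P^a\max_{a'}q^{a'}$. ∎

### A.2 Random Permutation MDPs

Throughout this section, $N$ is sufficiently large in terms of $k$ and $\delta$. Write $sw$ for the state reached from $s$ by the sequence $w$. Expectations over actions and sequences are uniform. On $N\times N$ matrices define
$$\mathcal KG=\mathbb E_a\,P^aG(P^a)^\top,\qquad\text{so that}\qquad(\mathcal K^LG)(s,s')=\mathbb E_{|w|=L}\,G(sw,s'w).$$
Let $J$ be the all-ones matrix, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{I,J\}$ in the Frobenius inner product. It replaces the diagonal entries by their mean and the off-diagonal entries by theirs. The operator $\mathcal K$ preserves traces, has norm one, and satisfies $\mathcal K\Pi=\Pi\mathcal K=\Pi$.

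Put $\lambda_L=2^{-\lfloor L/10\rfloor}$ and $j^*=\lfloor\frac18\log_kN\rfloor$.

**Lemma 1.** *With probability tending to one, both of the following hold.*

*(a) $\|\mathcal K^LG-\Pi G\|_F\le\lambda_L\|G\|_F$ for all $G$ and all $L\ge0$.*

*(b) There is a set $B$ of at most $\sqrt N$ states such that, for distinct $s,s'\notin B$ and all $j\le j^*$,*
$$\big|\mathbb E_{|w|=j}\,x(sw)x(s'w)\big|\le8\sqrt{k^{-j}\ln N}.$$

*Proof.* (a) We use Theorem 5 of Bordenave & Collins (2019). Restrict the operators $P^a\otimes P^a$ to $\{I,J\}^\perp$. The theorem states that the norm of any fixed polynomial in these operators converges in probability to its norm in the generators of the free group, acting in the regular representation.

Haagerup's (1979) inequality states that convolution by a function $f$ supported on reduced words of length $L$ has norm at most $(L+1)\|f\|_2$. The limiting norm of $\mathcal K^{10}$ on $\{I,J\}^\perp$ is therefore at most $11k^{-5}<1/2$. This proves (a).

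(b) Let $B$ contain the states $s$ for which $w\mapsto sw$ is not injective on sequences of length $j^*$. For $s\notin B$, the map is also injective at each shorter length.

Exploring from $s$ to depth $j^*$ reveals fewer than $2N^{1/8}$ transitions. Until a state repeats, each transition reaches an already seen state with probability $O(N^{-7/8})$. Thus $\mathbb E|B|=O(N^{1/4})$. By Markov's inequality, $|B|\le\sqrt N$ with probability tending to one.

Fix the permutations, and first let $x$ have independent uniform signs. For distinct $s,s'\notin B$, the $k^j$ arcs $sw\to s'w$ form a loopless graph with in-degrees and out-degrees at most one. They split into three matchings.

Within a matching, the products $x(sw)x(s'w)$ are independent uniform signs. By Hoeffding's inequality, their sum exceeds $\sqrt{6k^j\ln N}$ in absolute value with probability at most $2N^{-3}$. Since $3\sqrt6<8$, a union bound gives failure probability $O(N^{-1}\log N)$. Conditioning on $\sum_sx(s)=0$ multiplies this by at most $O(\sqrt N)$. ∎

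From now on, fix an MDP satisfying Lemma 1 and a model with $n\le(1-\delta)N$. Write $T^a=P^a_\phi$ and $\Delta^a=P^a\Phi-\Phi T^a$.

To cover Proposition 2 as well, let $\|\cdot\|$ be any norm on $\mathbb R^n$ in which every $T^a$ is nonexpansive and $\|r^a_\phi\|\le1$. Measure rows in the dual norm $\|\cdot\|_*$ and set
$$\bar\varepsilon_r^{\,2}=\frac1N\,\mathbb E_a\|\Phi r^a_\phi-x\|_2^2,\qquad\bar\varepsilon_p^{\,2}=\frac1N\,\mathbb E_a\sum_s\|\Delta^a(s,\cdot)\|_*^2 .$$
Choose $y$ among the vectors $r^a_\phi$ so that $\|\Phi y-x\|_2\le\bar\varepsilon_r\sqrt N$. Define
$$Y_j=\mathbb E_{|w|=j}\,(T^wy)(P^wx)^\top\in\mathbb R^{n\times N},\qquad\kappa_j^2=\frac1N\sum_s\|Y_j(\cdot,s)\|^2 .$$
The entry $Y_j(i,s)$ is the correlation, at distance $j$, between the rewards predicted by feature $i$ and the true rewards from state $s$. These matrices satisfy
$$Y_{j+L}(i,s)=\mathbb E_{|u|=L}\sum_{i'}T^u(i,i')\,Y_j(i',su).\tag{2}$$
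Let $d=10\lceil\log_2N\rceil$ and $D=2d$, so that $\lambda_d\le1/N$.

**Lemma 2.** *We have*
$$\bar\varepsilon_r+\bar\varepsilon_p\Big(\sum_{j<D}\kappa_j+50\,\delta^{-1/2}\Big)\ge1-1/N .$$

*Proof.* We may assume $\bar\varepsilon_r\le1$. Put $R_j=\mathbb E_a\,\Delta^aY_j(P^a)^\top$. By (2), $\Phi Y_{j+1}=\mathcal K(\Phi Y_j)-R_j$. Therefore
$$Z:=\Phi Y_D=\mathcal K^D(\Phi yx^\top)-\sum_{j<D}\mathcal K^{D-1-j}R_j.\tag{3}$$
Cauchy–Schwarz gives $|\operatorname{tr}R_j|\le N\bar\varepsilon_p\kappa_j$ and $\operatorname{tr}(\Phi yx^\top)\ge N(1-\bar\varepsilon_r)$. Thus
$$\frac{\operatorname{tr}Z}N\ge1-\bar\varepsilon_r-\bar\varepsilon_p\sum_{j<D}\kappa_j.\tag{4}$$

We now bound this trace from above, using $\operatorname{rank}Z\le n$. Let $Q=I-J/N$. Since $x$ has sum zero, $Z\mathbf 1=0$. Hence $\Pi Z=\alpha Q$ with $\alpha=\operatorname{tr}Z/(N-1)$.

The matrix $G_j=\mathcal K^j(xx^\top)$ is positive semidefinite with trace $N$, and Lemma 1(a) gives
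$$\Big\|G_j-\frac N{N-1}Q\Big\|_F\le\lambda_jN.\tag{5}$$
So $\|G_j\|_{\mathrm{op}}\le N$ for every $j$, and $\|G_j\|_{\mathrm{op}}\le3$ for $j\ge d$. For any row vector $e$ and any Euclidean unit vector $f$,
$$|eY_jf|\le\|e\|_*\,\mathbb E_{|w|=j}|\langle P^wx,f\rangle|\le\|e\|_*\|G_j\|_{\mathrm{op}}^{1/2}.$$
It follows that $\|R_j\|_F\le\bar\varepsilon_p\sqrt{N\|G_j\|_{\mathrm{op}}}$.

Apply Lemma 1(a) to each term of (3). The first term contributes at most $2N\lambda_D\le2/N$. Each term with $j<d$ contributes at most $\bar\varepsilon_p$, because $D-1-j\ge d$. For the remaining terms use $\sum_L\lambda_L=20$. This yields
$$\|Z-\alpha Q\|_F\le2/N+\big(d+20\sqrt{3N}\big)\bar\varepsilon_p .$$

The space $\ker Z\cap\mathbf 1^\perp$ has dimension at least $N-1-n\ge\delta N/2$. On this space, $Z-\alpha Q$ acts as $-\alpha I$. The left side is therefore at least $|\alpha|\sqrt{\delta N/2}$, and for large $N$,
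$$\operatorname{tr}Z/N\le|\alpha|\le1/N+50\,\delta^{-1/2}\bar\varepsilon_p .$$
Combining this with (4) proves the lemma. ∎

**Lemma 3.** *For the norm $\|\cdot\|_\infty$, we have $\sum_{j<D}\kappa_j\le\log_k\ln N+O(\delta^{-3})$, with an absolute implied constant.*

*Proof.* Let $m_j(s)=\max_i|Y_j(i,s)|\in[0,1]$, and let $c_j$ be its mean over $s$. Then $\kappa_j\le\sqrt{c_j}$. Equation (2) gives
$$m_{j+L}(s)\le\mathbb E_{|u|=L}\,m_j(su),\tag{6}$$
so $c_j$ is nonincreasing.

Put $j_0=\lceil\log_k\ln N\rceil$ and $\ell^*=\lceil4\delta^{-1}\ln\ln N\rceil$. For $1\le\ell\le\ell^*$, set $t=2^{-\ell}$ and $L=30\ell$, so that $\lambda_L=t^3$. We claim that
$$c_{j+2L}\le(1-\delta/2)\,c_j+3t\qquad\text{whenever }j_0\le j\le j^*-L.\tag{7}$$

*Step 1: each feature correlates with few states.* Let
$$\Lambda_i=\{s\notin B:|Y_{j+L}(i,s)|>t\},\qquad p=|\Lambda_i|,$$
and let $\sigma_s$ be the sign of $Y_{j+L}(i,s)$. At distance $j+L$, the bound in Lemma 1(b) is at most $8t^{15}\le t^2/2$. By Cauchy–Schwarz,
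$$pt\le\mathbb E_{|w|=j+L}\Big|\sum_{s\in\Lambda_i}\sigma_sx(sw)\Big|\le\sqrt{p+p^2t^2/2}.$$
Hence $p\le2/t^2$. Let $\Gamma$ be the set of ordered pairs of distinct states that lie in a common $\Lambda_i$. Then $|\Gamma|\le4N/t^4$.

*Step 2: two states rarely both benefit from one feature.* Define $\xi(s)=|\mathbb E_{|u|=L}m_j(su)-c_j|$. Lemma 1(a), applied to $\operatorname{diag}(m_j)$, gives $\sum_s\xi(s)\le t^3N$. By (6), for every $i$ and $z$,
$$|Y_{j+L}(i,z)|\le c_j+\xi(z).\tag{8}$$
For distinct $z,z'$, use (8) on the larger of the two entries. The smaller is at most $t$ unless one of the states is in $B$ or $(z,z')\in\Gamma$. Thus
$$|Y_{j+L}(i,z)|+|Y_{j+L}(i,z')|\le c_j+\xi(z)+\xi(z')+t+\mathbf 1_B(z)+\mathbf 1_B(z')+\mathbf 1_\Gamma(z,z').\tag{9}$$

*Step 3: many states must share a feature.* Assign each state $s$ to a feature that attains $m_{j+2L}(s)$. Split the states assigned to each feature into pairs and at most one singleton. This gives at most $(N+n)/2\le(1-\delta/2)N$ blocks. Let $\mathcal M$ be the set of pairs, each ordered arbitrarily.

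The states of a block $S$ have a common maximizing feature. By (2),
$$\sum_{s\in S}m_{j+2L}(s)\le\mathbb E_{|u|=L}\max_{i'}\sum_{s\in S}|Y_{j+L}(i',su)| .$$
Apply (8) or (9) and sum over the blocks. Since every $u$ permutes the states,
$$Nc_{j+2L}\le(1-\delta/2)Nc_j+t^3N+tN/2+\sqrt N+\langle\mathbf 1_{\mathcal M},\mathcal K^L\mathbf 1_\Gamma\rangle .$$
By Lemma 1(a) and $|\mathcal M|\le N/2$, the last term is at most
$$\frac{|\mathcal M||\Gamma|}{N(N-1)}+t^3\sqrt{|\mathcal M||\Gamma|}\le4t^{-4}+\sqrt2\,tN .$$
We have $t\le1/2$, and $1/t$ is at most a fixed power of $\ln N$. For large $N$, these estimates prove (7).

*Step 4: summation.* For large $N$, we have $j_0+60(\ell^*)^2\le j^*$. Applying (7) $\ell$ times, starting from $j_0$, gives
$$c_{j_0+60\ell^2}\le e^{-\delta\ell/2}+6\delta^{-1}2^{-\ell}\le7\delta^{-1}e^{-\delta\ell/2}.$$
The resulting bound also holds for $\ell=0$. By monotonicity and $e^{-\delta\ell^*/4}\le1/\ln N$,
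$$\sum_{j<D}\sqrt{c_j}\le j_0+\sqrt{7/\delta}\,\Big(\sum_{\ell\ge0}60(2\ell+1)e^{-\delta\ell/4}+\frac D{\ln N}\Big)=j_0+O(\delta^{-3}).\qquad∎$$

**Proof of Theorem 2.** Lemmas 1–3 give the inequality for $\bar\varepsilon_r$ and $\bar\varepsilon_p$. These are at most $\varepsilon_r$ and $\varepsilon_p$, respectively. ∎

**Proof of Corollary 1.** For $n\le(1-\delta)N$, Theorem 2 gives $1/\mathcal E(M,n)\le\log_k\log_2N+O(\delta^{-3})$. For $n\ge N^\delta$, Theorem 1 gives $1/\mathcal E(M,n)\ge\log_k\log_2N-\log_2(1/\delta)-2$. For the worst-case statement, combine Theorem 1 with the first bound at $N=2n$ and $\delta=1/2$. ∎

**Proof of Proposition 2.** Use the Euclidean norm in Lemma 2. For independent sequences $w,w'$ of length $j$,
$$N\kappa_j^2=\mathbb E\,\langle T^wy,T^{w'}y\rangle\langle P^wx,P^{w'}x\rangle\le\big(\mathbb E\langle P^wx,P^{w'}x\rangle^2\big)^{1/2}=\|G_j\|_F .$$
By (5), $\kappa_j^2\le\lambda_j+2/\sqrt N$. Since $D=O(\log N)$, the sum $\sum_{j<D}\kappa_j$ is bounded by an absolute constant. ∎

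### A.3 Single Actions and Shared Features

**Proof of Theorem 3.** We drop the action index.

*Upper bound in (i).* Assume $n\ge4$, and choose a power of two $q$ with $4q\le n<8q$. There are sequences $f_1,f_2\in\{\pm1\}^q$ whose aperiodic autocorrelations sum to zero at every nonzero shift (Golay, 1961).

Use coordinates $(h,i)$ with $h\in\{1,2\}$ and $0\le i<2q$. Let $U$ be the nilpotent shift $(Uv)(h,i)=v(h,i+1)$, where $v(h,2q)=0$. For $0\le i<q$, put $y(h,i)=0$ and $y(h,q+i)=f_h(i)$.

Let $y_t=U^ty$ and $u_t=y_t^\top/(2q)$. For $t<q$, no nonzero entry has been shifted out of $y_t$. The autocorrelation property therefore gives
$$u_ty_{t'}=\mathbf 1[t=t']\qquad(0\le t<q,\ t'\ge0).$$

Let $\mathcal V=\operatorname{span}\{y_t:t\ge0\}$, and let $W$ be the orthogonal projection onto $\mathcal V^\perp$. Choose a small $\eta>0$ that is not an eigenvalue of $P$. Set $\theta=1-\eta\|W\|_\infty$ and $T=\theta U+\eta W$. Then $\|T\|_\infty\le1$ and $Ty_t=\theta y_{t+1}$. Define
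$$\Phi_0=\sum_{t<q}\Big(1-\frac tq\Big)\theta^{-t}(P^tr)\,u_t,\qquad\Delta=\frac1q\sum_{t<q}\theta^{-t}(P^{t+1}r)\,u_t .$$
Evaluation on each $y_t$ shows that $P\Phi_0-\Phi_0T$ agrees with $\Delta$ on $\mathcal V$.

The space of $N\times4q$ matrices that vanish on $\mathcal V$ is preserved by the map
$$X\mapsto PX-XT=(P-\eta I)X-\theta XU .$$
This map is the sum of an invertible operator and a commuting nilpotent operator, so it is invertible. We can therefore choose $X$ in this space such that $\Phi=\Phi_0+X$ satisfies $P\Phi-\Phi T=\Delta$. Also $\Phi y=r$.

Each row of $\Delta$ has Euclidean norm at most $\theta^{-q}/(\sqrt2\,q)$, and hence $\ell_1$ norm at most $\theta^{-q}\sqrt{2/q}$. Taking $P_\phi=T$ and $r_\phi=y$, and letting $\eta\to0$, gives $\mathcal E_1(n)\le4/\sqrt n$.

*The MDP for both lower bounds.* Its states are the sign strings of length at most $m$. The reward is the first sign, and the transition deletes that sign. The empty string is absorbing, with reward zero.

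Fix a model $(\Phi,T,y)$ and a string $(x_0,\dots,x_{m-1})$. Let $\phi_t$ be the feature row after $t$ steps. Put $e_0=\phi_0$ and $e_t=\phi_t-\phi_{t-1}T$, so that $\|e_t\|_1\le\varepsilon_p$ for $t\ge1$. For all $\beta\in\mathbb R^m$ and $v\in\mathbb R^n$,
$$\sum_{j<m}\beta_j\phi_jv=\sum_{t<m}e_tz_t,\qquad z_t=\sum_{j=t}^{m-1}\beta_jT^{j-t}v.\tag{10}$$

*Lower bound in (i).* We use the following consequence of Lovett & Meka (2015, Theorem 4 of the arXiv version). Given vectors $g_i\in\mathbb R^m$ and thresholds $\rho_i\ge0$ with $\sum_ie^{-\rho_i^2/16}\le m/16$, there is $\beta\in[-1,1]^m$ with $\|\beta\|_1\ge m/4$ and $|\langle\beta,g_i\rangle|\le\rho_i\|g_i\|_2$ for all $i$.

Take a power of two $m\in[32n,64n)$ and set $v=y$. For each coordinate $i$ and each dyadic interval $[t,t+m2^{-l})$, use the vector with entries $(T^{j-t}y)(i)$ on that interval and zeros elsewhere. Give it threshold $4\sqrt{2l}$. The hypothesis holds because $n\sum_l2^le^{-2l}\le2n$.

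The constraints with $l=0$ give $z_0=0$. Every interval $[t,m)$ is a disjoint union of dyadic intervals of distinct lengths. Since $T$ is nonexpansive,
$$\|z_t\|_\infty\le\sum_l4\sqrt{2l\,m2^{-l}}=O(\sqrt m).$$
Choose the string with $x_j\beta_j=|\beta_j|$. Equation (10) then gives $(1-\varepsilon_r)\|\beta\|_1\le O(m^{3/2})\,\varepsilon_p$. Hence $\max(\varepsilon_r,\varepsilon_p)=\Omega(n^{-1/2})$.

*Part (ii).* Theorem 1 gives the upper bound, with $\|\Phi\|_\infty=1$. For the lower bound, take $n\ge2$, $m=n^{b+1}$ and $\theta=1-1/m$.

Define a Markov chain on $\{1,\dots,n\}\times\{\pm1\}$. From $(i,\sigma)$ it moves to $(i',\sigma\operatorname{sign}T(i,i'))$ with probability $\theta|T(i,i')|$. With the remaining probability it jumps to a uniform state. Extend vectors to this space by $f(i,\sigma)=\sigma f(i)$. On such functions, the chain acts as $\theta T$.

Its stationary law $\nu$ is invariant under flipping $\sigma$ and gives every state mass at least $1/(2nm)$. Run the chain $(X_t)$ in stationarity. By symmetry, $\mathbb E[y(X_0)\mid X_1]=g(X_1)$ for some $g\in[-1,1]^n$. Put
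$$v=y-\theta Tg,\qquad\zeta_t=y(X_t)-g(X_{t+1}).$$
Given $X_{t+1},X_{t+2},\dots$, the variable $\zeta_t$ has mean zero and lies in an interval of length two.

Fix $i$ and let $\omega_t=\mathbb E[\zeta_t\mid X_0=(i,+1)]=\theta^t(T^tv)(i)$. Jensen's inequality and repeated use of Hoeffding's lemma give
$$\nu(i,+1)\exp\Big(\sum_{t<m}\omega_t^2\Big)\le\mathbb E\exp\Big(\sum_{t<m}\omega_t\zeta_t\Big)\le\exp\Big(\frac12\sum_{t<m}\omega_t^2\Big).$$
Since $\theta^t\ge1/3$ for $t<m$, it follows that $\sum_{t<m}(T^tv)(i)^2\le18\ln(2nm)$.

Now draw the string $x$ uniformly and take $\beta=x$ in (10). The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\|z_t\|_\infty\le A:=6\ln(2nm)=O(\log n).$$
We have $\phi_jv=\phi_jy-\theta(\phi_{j+1}-e_{j+1})g$, and $\phi_{j+1}$ is independent of $x_j$. Thus $\mathbb E[x_j\phi_jv]\ge1-\varepsilon_r-\varepsilon_p$. Taking expectations in (10) yields
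$$m(1-\varepsilon_r-\varepsilon_p)\le(n^b+m\varepsilon_p)A .$$
Therefore $\varepsilon_r+(A+1)\varepsilon_p\ge1-A/n$, which proves (ii). ∎

**Proof of Corollary 2.** Take a two-action MDP that satisfies Theorem 2. Every permutation is a product of two involutions, because each cycle is a product of two reflections. Factor both actions in this way. Let the four involutions be the tasks, each with reward $x$.

For an involution $\iota$, the partition by $(x(s),x(\iota s))$ is an exact Model-Reduction with at most four clusters.

Suppose the tasks share $\Phi$ with error $\varepsilon$. If an action factors as $P_1P_2$, with latent matrices $T_1$ and $T_2$, then
$$P_1P_2\Phi-\Phi T_1T_2=P_1(P_2\Phi-\Phi T_2)+(P_1\Phi-\Phi T_1)T_2 .$$
So the two-action MDP has a feature model with $\varepsilon_r\le\varepsilon$ and $\varepsilon_p\le2\varepsilon$. Theorem 2 gives the claim. ∎
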